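# Simultaneous Conformal Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive distribution serves many users, who read prediction sets from it with different scores. For one score, conformal methods have calibration error $O(1/n)$, averaged over the $n$ calibration examples. We ask what a single predictive distribution can achieve for $K$ scores at once. We show that the conformal rate is impossible: there are 17 continuous unimodal scores on $[0,1]$ for which every algorithm has worst-case error $\Omega(n^{-3/4})$. Nevertheless, the generic rate $n^{-1/2}$ can be beaten. We prove that error $\tilde O((K/n)^{2/3})$ is attainable, with vanishing excess loss over the base model for fixed $K$. This holds on finite label spaces of any size, and for unimodal scores on $[0,1]$ when the label densities have a known bound. The guarantee extends to the cells of any feature partition of polynomial size. For that problem the exponent $2/3$ is optimal, already for two scores. Our upper bound comes from a minimax argument and does not give an efficient algorithm. Without a partition, we leave a gap between the exponents $2/3$ and $3/4$.

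## 1 Introduction

A forecast is often published before anyone knows how it will be used. One user wants an upper bound on tomorrow's demand, a second wants an interval around a point estimate, and a third wants an interval around a different estimate. Each of them orders the possible labels by some score and keeps labels until they carry 90% of the predicted probability. Each expects the resulting set to be right 90% of the time.

Modular conformal calibration (MCC; Marx et al., 2022) meets this expectation for one score. It turns a regression model into a distribution predictor with calibration error $O(1/n)$. Marx et al. also show that, for each continuous unimodal score, some MCC distribution has the conformal intervals of that score as approximate credible intervals. They suggest that recalibration can therefore be done before the downstream task is known. However, the distribution in their theorem depends on the score. This raises the question: *can one predictive distribution give conformal guarantees to several users at once?*

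We show that it cannot, and we bound how close it can come. Our main contributions are:

1. **A barrier to the conformal rate.** For 17 fixed unimodal scores on $[0,1]$, every algorithm has error $\Omega(n^{-3/4})$ under some distribution with bounded label densities (Theorem 3). Randomization does not help, and no sharpness is demanded of the algorithm.
2. **A rate faster than $n^{-1/2}$.** For any $K$ scores on a finite label space, some algorithm has error $\tilde O((K/n)^{2/3})$ under every distribution (Theorem 1). The bound does not depend on the number of labels. It extends to unimodal scores on $[0,1]$ under a known density bound (Corollary 1).
3. **The exact exponent with groups.** The same algorithm is calibrated on every cell of a given partition, at a polylogarithmic cost in the number of cells. With $\lceil n^{1/3}\rceil$ cells, the label and its absolute residual already force error $\Omega(n^{-2/3})$ (Theorem 2). Either score alone can be calibrated with no error.

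## 2 Background

We observe $n$ i.i.d. examples $Z_i=(X_i,Y_i)$ from an unknown distribution $P$ on $\mathcal X\times\mathcal Y$. A possibly randomized algorithm maps these examples and a feature vector $x$ to a probability distribution $H[x]$ on $\mathcal Y$. It is evaluated on an independent test example $(X,Y)\sim P$.

A *score* is a measurable function $\phi:\mathcal X\times\mathcal Y\to\mathbb R$, fixed in advance and known to the algorithm. For $\mathcal Y=[0,1]$, a score is *unimodal* if each $\phi(x,\cdot)$ is continuous, strictly decreasing up to some point, and strictly increasing after it. The turning point may be an endpoint. These are the proper non-conformity scores of Marx et al. (2022), together with monotone scores.

**Calibration.** The *rank* of the label under a score $\phi$ is

$$U_\phi=H[X]\{y:\phi(X,y)<\phi(X,Y)\}+\tau\,H[X]\{y:\phi(X,y)=\phi(X,Y)\},$$

where $\tau$ is an independent uniform variable on $[0,1]$. For $\phi(x,y)=y$ this is the probability integral transform. If the label is drawn from the forecast, its rank is uniform under every score.

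**Definition 1.** Fix scores $\phi_1,\dots,\phi_K$ and a partition of $\mathcal X$ into $m$ cells. An algorithm is *$\epsilon$-calibrated under $P$* if

$$\big|\Pr(X\in A,\ U_{\phi_j}\le p)-p\Pr(X\in A)\big|\le\epsilon$$

for every $j$, every $p\in[0,1]$, and every $A$ that is a cell or all of $\mathcal X$. When $m=1$ we speak of *marginal* calibration.

As in MCC, the probability includes the calibration data and the randomness of the algorithm. Integrating over $p$ shows that every Lipschitz function $b$ satisfies

$$\Big|\mathbb E\,\mathbf 1\{X\in A\}\Big(b(U_{\phi_j})-\int_0^1b\Big)\Big|\le\epsilon\int_0^1|b'|.\tag{1}$$

**Example 1 (One score).** Let $\phi$ be unimodal and let the labels have conditional densities. After an increasing transformation for each $x$, we may assume that $\phi(x,\cdot)$ has range $[0,1]$. Suppose $k$ calibration examples lie in the cell of $x$. For each of them, put mass $1/(k+1)$ at a label with the same score as that example. Split the remaining mass between a minimizer and a maximizer of $\phi(x,\cdot)$, in uniformly random proportions. This is cell-wise randomized conformal calibration (Vovk et al., 2005, 2020), and it is $0$-calibrated.

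**Related Work.** Isotonic calibration (Kuleshov et al., 2018), conformal calibration (Vovk et al., 2020) and MCC treat one score. Gibbs et al. (2023) obtain exact coverage on overlapping groups for a prediction set built from one score. Allen et al. (2025) derive conformal guarantees for sets of predictive distributions from in-sample calibration.

In multivariate forecasting our scores are called pre-rank functions. They are used to assess calibration (Allen et al., 2024) and to regularize training (Laajil et al., 2026). Many calibration tests can be passed together using defensive forecasting, outcome indistinguishability, or approachability (Vovk, Takemura and Shafer, 2005; Dwork et al., 2021; Marx et al., 2024). These methods give errors of order $n^{-1/2}$ at best. We know of no earlier result that improves this rate for general families of scores, or that rules out the rate $1/n$. Conditionally on the calibration data, $n^{-1/2}$ is optimal even for one score (see Duchi, 2025).

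Our upper bound uses Hart's (2022) minimax approach to calibration and a fixed point in the style of Foster and Hart (2021). It also uses offset inequalities (Liang et al., 2015), chaining with truncation (Ossiander, 1987), and an information argument in the style of Russo and Van Roy (2016). Our lower bounds end with a change of measure of the kind used by Chapman and Robbins (1951).

## 3 Simultaneous Conformal Calibration

We first explain why a second score changes the problem. We then describe the algorithm and state its guarantee.

### 3.1 Warm-up

Let $Y$ be uniform on $[0,1]$. Consider the scores $y$ and $|2y-1|$, with ranks $U_0$ and $U_1$. Fix a forecast $H$, and write $H(y)$ for its CDF. For almost every $y$, we have $U_0=H(y)$ and $U_1=|H(y)-H(1-y)|$. Pairing $y$ with $1-y$ gives

$$\mathbb E(2U_0-1)^2-\mathbb E\,U_1^2=\int_0^1\big(H(y)+H(1-y)-1\big)^2dy.\tag{2}$$

If both ranks were uniform, the left side would be $\frac13-\frac13=0$. The right side is nonnegative for every forecast, so its contributions cannot cancel across data sets.

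With one score, an algorithm can remove bias by accepting more variance. With two scores, identity (2) turns variance into calibration error. Our lower bounds exploit this conflict, and our algorithm must balance the two quantities.

### 3.2 Components of the Algorithm

Let $\mathcal Y$ be finite, and put $d=\lceil\log_2n\rceil$. For a dyadic interval $I\subseteq[0,1]$ of depth $0,\dots,d-1$, let $h_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Intervals are half-open, except that the last one at each depth contains $1$.

For an index $a=(A,j,I)$, define the *test*

$$\Phi_a(H,x,y)=\mathbf 1\{x\in A\}\ \mathbb E_\tau\,h_I(U_{\phi_j}),$$

where the rank is computed from the forecast $H$ and the example $(x,y)$. It suffices to make all tests small in expectation.

We view the problem as a game. An adversary picks $P$ and a challenge $\theta$. The challenge is either a signed test $\pm a$, or a comparison of our loss with that of the base model. Let $e_\theta$ be the corresponding signed basis vector, with $e_\theta=0$ for the loss comparison. Our response to a prior on $(P,\theta)$ has three components.

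1. **Base forecast.** Let $Q_t(x)$ be the posterior law of $Y_t$ given $Z_1,\dots,Z_{t-1}$ and $X_t=x$. We use it at a random time $t$.
2. **Test weights.** The posterior mean $\pi$ of $e_\theta$ indicates which tests the adversary is likely to use. We round $\pi$ to a sparse vector $\sigma$.
3. **Tilt.** We shift probability towards labels on which the weighted test is large. Given a base forecast $q$, we choose $H=H^\sigma(q,x)$ to solve

$$H(y)=q(y)\Big(1+\tfrac14\big(T(y)-\mathbb E_qT\big)\Big),\qquad T(y)=\langle\sigma,\Phi(H,x,y)\rangle.\tag{3}$$

The test in (3) is evaluated at the tilted forecast, so (3) is a fixed-point equation.

> **Algorithm 1 (Response to a prior).**
> **Input:** calibration data, a feature vector $x$, and a finitely supported prior on $(P,\theta)$.
> 1. Put $h=\lfloor n/2\rfloor$. Choose $s\in\{h,\dots,n\}$ to minimize the mutual information $I(\theta;Z_{s+1}\mid Z_1,\dots,Z_s)$ under the prior.
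> 2. Compute $\pi=\mathbb E[e_\theta\mid Z_1,\dots,Z_s]$, and round it to $\sigma$ as in Appendix A.1.
> 3. Draw $t$ uniformly from $\{1,\dots,h\}$.
>
> **Return:** $H^\sigma(Q_t(x),x)$.

The minimax theorem combines these responses into one algorithm that needs no prior. To measure sharpness, call a loss $\ell(H,y)\in[0,1]$ *regular* if it is proper and satisfies $|\ell(H,y)-\ell(H',y)|\le2\,\mathrm{TV}(H,H')$. An example is the continuous ranked probability score (CRPS) on $[0,1]$.

**Theorem 1.** *Let $\mathcal Y$ be finite and $n\ge3$. Fix any $K$ scores, any partition into $m$ cells, any base distribution predictor $f$, and any regular loss $\ell$. There is a randomized algorithm that, under every $P$, is $\epsilon$-calibrated with*

$$\epsilon=C\,(K/n)^{2/3}\log^5(Kmn)$$

*and satisfies*

$$\mathbb E\,\ell(H[X],Y)\le\mathbb E\,\ell(f[X],Y)+C\,(K/n)^{1/3}\log^3(Kmn).$$

*Here $C$ is an absolute constant.*

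See Appendix A.1 for a proof. Since the bounds do not depend on $|\mathcal Y|$, continuous labels can be placed on an arbitrarily fine grid.

**Corollary 1.** *Let $\mathcal Y=[0,1]$, let the scores be unimodal, and let $\ell$ be the CRPS. For each $B<\infty$ there is an algorithm that satisfies the bounds of Theorem 1 under every $P$ whose conditional label densities are at most $B$. The constant does not depend on $B$.*

## 4 Limits of Simultaneous Calibration

In this section $\mathcal Y=[0,1]$. We say that a calibration problem *forces error $\epsilon_0$* if any algorithm that is $\epsilon$-calibrated under all distributions with conditional label densities in $[\frac12,\frac32]$ has $\epsilon\ge\epsilon_0$. These distributions are covered by Corollary 1. Throughout, $c>0$ is an absolute constant.

**Theorem 2.** *Let $n\ge1$.*

*(a) The two scores $y$ and $|2y-1|$, with any partition into $\lceil n^{1/3}\rceil$ nonempty cells, force error $c\,n^{-2/3}$.*

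*(b) For each $K\ge2$, there are $K$ unimodal scores on a finite feature space for which marginal calibration forces error $c\min\{K/n,\ n^{-1/2}\}$.*

See Appendix A.3 for a proof. Part (a) matches Corollary 1 up to logarithms. Consider the worst case over $K\ge2$ unimodal scores and partitions with at most $n$ cells, with $K$ fixed and densities at most $2$. The optimal error is then $n^{-2/3+o(1)}$, whereas for $K=1$ it is zero. Part (b) shows that the polynomial dependence on $K$ in our upper bound cannot be removed.

### 4.1 Connection to Conformal Interval Prediction

For a unimodal score, the labels of rank at most $p$ form a credible interval of the forecast, up to ties. Marginal calibration says that all these intervals have nearly nominal coverage. Conformal prediction achieves this for each score separately with error $O(1/n)$. Our last result shows that intervals with this accuracy cannot always come from one distribution, even when no groups are specified.

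**Theorem 3.** *There are 17 unimodal scores on a countable feature space, one of which is $\phi(x,y)=y$, for which marginal calibration forces error $c\,n^{-3/4}$ for every $n\ge1$.*

See Appendix A.4 for a proof. The idea is that one score supplies a test at every level $p$, so different levels can be used to test different groups. We hide about $n^{1/4}$ groups in disjoint windows of levels. A correctly calibrated algorithm must then respond to the sampling noise in each group. The remaining scores form an identity like (2), which converts this response into calibration error.

## 5 Discussion

The $1/n$ guarantee of conformal calibration does not extend to several scores. A forecast that must serve several users has a polynomially larger worst-case error. For a fixed number of users, and in the settings of Theorem 1 and Corollary 1, that error is still polynomially smaller than $n^{-1/2}$.

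Our results are incomplete in three ways. For marginal calibration with a fixed $K\ge17$, we prove only that the optimal exponent lies in $[2/3,3/4]$. We do not know the smallest number of scores that rules out the marginal rate $1/n$. Finally, Theorem 1 is an existence result, and finding an efficient algorithm with its guarantee is open.

## A Proofs

The letter $C$ denotes absolute constants whose values may change.

### A.1 Proof of Theorem 1

**Preliminaries.** Let $\ell_0(x,y)$ be $\ell(f[x],y)$ rounded up to a multiple of $1/n$. The problem depends on $x$ only through its cell, the $K$ weak orders that the scores induce on $\mathcal Y$, and the vector $\ell_0(x,\cdot)$. These take finitely many values, so we may assume that $\mathcal X$ is finite.

There are $N\le2(m+1)Kn$ tests. Define

$$\kappa=2Kd,\qquad\Lambda=\log(Kmn),\qquad\delta=(\kappa\Lambda/n)^{1/3}.$$

We may assume $\delta\le1$, since otherwise the theorem is trivial. The tests satisfy

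$$|\Phi_a|\le1,\qquad\sum_a|\Phi_a|\le\kappa,\qquad\mathbb E_{y\sim H}\,\Phi_a(H,x,y)=0.\tag{4}$$

If $p<1$ is a multiple of $2^{-d}$, then $\mathbf 1\{u<p\}-p$ is a combination of at most $d$ functions $h_I$, with coefficients in $[-1,1]$. Sandwiching a general $p$ between grid points shows that the calibration error is at most

$$d\max_a|\mathbb E\,\Phi_a|+2^{-d}.\tag{5}$$

For $\|\pi\|_1\le1$, let $\pi^k$ be $\pi$ with each coordinate rounded towards zero to a multiple of $2^{-k}$. The vector $\pi^k$ determines all coarser roundings, and it takes at most $(2N+1)^{2^k}$ values. By (4),

$$|\langle\pi-\pi^k,\Phi\rangle|\le\kappa2^{-k}.$$

Let $k_0$ and $k_1$ be the least integers with $\kappa2^{-k_0}\le\delta$ and $\kappa2^{-k_1}\le1/n$. Algorithm 1 uses $\sigma=\pi^{k_0}$. Note that $2^{k_0}\Lambda/n\le2\delta^2$ and $k_0\le k_1\le C\Lambda$.

**Lemma 1.** *For $\|\sigma\|_1\le1$, equation (3) has a solution $H$. Put $v=\mathrm{Var}_qT$ and $\Delta_a=\Phi_a(H,x,\cdot)-\Phi_a(q,x,\cdot)$. Then*

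$$\mathbb E_qT=-v/4,\qquad\mathbb E_qT^2\le2v,\qquad\mathrm{TV}(H,q)\le\sqrt v/8,\qquad\mathbb E_q|\Delta_a|\le\sqrt v.$$

*Proof.* Since $|T|\le1$, the right side of (3) maps the compact convex set of distributions with $q/2\le H\le3q/2$ into itself. This map is continuous: for $y$ in the support of $q$, each test averages $h_I$ over an interval of length at least $q(y)/2$ whose endpoints are linear in $H$. Brouwer's theorem gives a solution.

By (4) and (3), $0=\mathbb E_HT=\mathbb E_qT+v/4$. This gives the first two claims. The third follows from (3) and Cauchy–Schwarz.

For the last claim, draw $y\sim q$ and use the same $\tau$ for both forecasts. The rank under $q$ is uniform, and the rank under $H$ differs from it by at most $\mathrm{TV}(H,q)$. The jumps of $h_I$ have total size at most $4$, so $\mathbb E_q|\Delta_a|\le8\,\mathrm{TV}(H,q)$. ∎

Fix one solution $H^\sigma(q,x)$ for each $(\sigma,q,x)$. We abbreviate the vectors $\Phi(q,x,y)$ and $\Phi(H^\sigma(q,x),x,y)$ by $\Phi^0$ and $\Phi^\sigma$. We put $\Delta^\sigma=\Phi^\sigma-\Phi^0$. All three are functions of $(q,x,y)$.

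**Three averages.** Fix a finitely supported prior on $(P,\theta)$, and let $Z_1,\dots,Z_{n+1}$ be i.i.d. from $P$ given $(P,\theta)$. Probabilities now refer to this joint law. Posteriors given events of probability zero are defined arbitrarily. For a function $g(q,x,y)$, set

$$\mathbf Eg=\frac1h\sum_{t\le h}g(Q_t(X_t),X_t,Y_t),\qquad\mathbf Pg=\frac1h\sum_{t\le h}\mathbb E_{(x,y)\sim P}\,g(Q_t(x),x,y),$$

$$\mathbf Qg=\frac1h\sum_{t\le h}\mathbb E_{x\sim P_X}\mathbb E_{y\sim Q_t(x)}\,g(Q_t(x),x,y).$$

These are the empirical, true and model averages. Define $\rho_\sigma\ge0$ by $\rho_\sigma^2=\mathbf Qv$, where $v=v(q,x)$ is the variance in Lemma 1.

**Lemma 2.** *Let $|g|\le R$, $0<\lambda\le1/R$ and $u>0$. With probability at least $1-12e^{-u}$,*

$$|\mathbf Eg-\mathbf Qg|+|\mathbf Pg-\mathbf Qg|\le C_0\Big(\lambda\,\mathbf Qg^2+\frac u{\lambda n}\Big),\qquad\mathbf Pg^2\le C_0\Big(\mathbf Qg^2+\frac{R^2u}n\Big),$$

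*where $C_0\ge1$ is an absolute constant.*

*Proof.* Let $\xi_1,\dots,\xi_h$ be adapted and bounded by $R$. We use $e^z\le1+z+z^2$ for $|z|\le1$, and Markov's inequality for the resulting exponential supermartingale. Except with probability $2e^{-u}$,

$$\Big|\frac1h\sum_t\big(\xi_t-\mathbb E[\xi_t\mid\text{past}]\big)\Big|\le\frac\lambda h\sum_t\mathbb E[\xi_t^2\mid\text{past}]+\frac u{\lambda h}.$$

Let $\mathbf Mg=h^{-1}\sum_t\mathbb E_{y\sim Q_t(X_t)}\,g(Q_t(X_t),X_t,y)$. We apply the inequality three times.

- Conditioning on $(Z_{<t},X_t)$ bounds $|\mathbf Eg-\mathbf Mg|$, with variance term $\lambda\mathbf Mg^2$.
- Conditioning on $(P,Z_{<t})$ bounds $|\mathbf Mg-\mathbf Qg|$, with variance term at most $\lambda\mathbf Qg^2$.
- Conditioning on $(P,Z_{<t})$ bounds $|\mathbf Eg-\mathbf Pg|$, with variance term $\lambda\mathbf Pg^2$.

Apply the same three bounds to $g^2$, with parameter $1/(4R^2)$, and use $g^4\le R^2g^2$. They show in turn that $\mathbf Mg^2$, $\mathbf Eg^2$ and $\mathbf Pg^2$ are at most $C(\mathbf Qg^2+R^2u/n)$. Since $\lambda R^2\le1/\lambda$, the lemma follows. ∎

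**Lemma 3.** *With probability at least $1-1/n$, the following hold for all $\|\pi\|_1\le1$, with $\sigma=\pi^{k_0}$ and $\rho=\rho_\sigma$:*

1. $\langle\pi,\mathbf P\Phi^\sigma\rangle\le-\rho^2/8+C(\delta\rho+\delta^2)$;
2. $|\langle\pi,(\mathbf E-\mathbf P)\Phi^0\rangle|\le C\Lambda(\delta\rho+\delta^2)$;
3. $\max_a\mathbf P(\Delta_a^\sigma)^2\le C(\rho+\delta^2)$;
4. $\mathbf P\big(\ell(H^\sigma,y)-\ell_0\big)\le C(\rho+\delta)$.

*Proof.* Each function to which we apply Lemma 2 is determined by some $\pi^k$ with $k\le k_1$, and possibly by one index $a$. For such a function we take $u=C2^k\Lambda$. A union bound makes all the applications valid together with probability at least $1-1/n$.

*Claim 1.* Apply Lemma 2 to $T=\langle\sigma,\Phi^\sigma\rangle$ with $\lambda=1/(16C_0)$. By Lemma 1,

$$\mathbf PT\le-\rho^2/4+\rho^2/8+C\delta^2.$$

It remains to treat $T'=\langle\pi-\sigma,\Phi^\sigma\rangle$. This function is bounded by $\delta$ and has mean zero under $H^\sigma$. The total variation bound in Lemma 1 therefore gives $|\mathbf QT'|\le\delta\rho/4$.

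Up to a uniform error $1/n$, $T'$ is the sum of the increments $\langle\pi^{k+1}-\pi^k,\Phi^\sigma\rangle$ over $k_0\le k<k_1$. The $k$th increment is bounded by $R=\kappa2^{-k}$. Its $\mathbf P$ and $\mathbf Q$ averages differ by at most $CR\sqrt{u/n}$. This is trivial if $u>n$, and otherwise follows from Lemma 2 with $\lambda=\sqrt{u/n}/R$. Summing,

$$|(\mathbf P-\mathbf Q)T'|\le\frac2n+C\sum_{k\ge k_0}\kappa\sqrt{\frac\Lambda{2^kn}}\le\frac2n+C\sqrt{\frac{\kappa\Lambda\delta}n}\le C\delta^2.$$

*Claim 2.* Put $S=\langle\pi,\Phi^0\rangle$. Let $S_k$ be $\langle\pi^k,\Phi^0\rangle$ shrunk towards zero by $\kappa2^{-k}$, where shrinking $z$ by $r$ gives $\mathrm{sign}(z)(|z|-r)_+$. Then

$$S_0=0,\qquad|S_k|\le|S|,\qquad|S_k-S|\le2\kappa2^{-k}.$$

The increment $g_k=S_{k+1}-S_k$ is thus bounded by $R=3\kappa2^{-k}$, and it satisfies $g_k^2\le2R|S|$. Lemma 2 with $\lambda=\delta/R$ gives

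$$|(\mathbf E-\mathbf P)g_k|\le C\Big(\delta\,\mathbf Q|S|+\frac{\kappa\Lambda}{\delta n}\Big)=C\big(\delta\,\mathbf Q|S|+\delta^2\big).$$

By Lemma 1,

$$\mathbf Q|S|\le\mathbf Q|T|+\mathbf Q|\langle\sigma,\Delta^\sigma\rangle|+\delta\le3\rho+\delta.$$

Now sum over $k<k_1$, and use $|S-S_{k_1}|\le2/n$.

*Claim 3.* We have $|\Delta_a^\sigma|\le2$, so Lemma 1 gives $\mathbf Q(\Delta_a^\sigma)^2\le2\rho$. Apply the second bound in Lemma 2.

*Claim 4.* Let $g=\ell(q,y)-\ell_0(x,y)$. Since $\ell$ is proper, $\mathbf Qg\le0$. Lemma 2 with $\lambda=\delta$ gives $\mathbf Pg\le C\delta$. Replacing $q$ by $H^\sigma$ adds at most $\rho/4$, by regularity and Lemma 1. ∎

**The game.** Define the adversary's payoff to be $\pm\mathbb E\,\Phi_a(H[X],X,Y)$ if $\theta=\pm a$. For the loss comparison, define it to be $\delta\,\mathbb E[\ell(H[X],Y)-\ell_0(X,Y)]$.

**Lemma 4.** *Against any finitely supported prior, Algorithm 1 has expected payoff at most $C\Lambda^2\delta^2$.*

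*Proof.* Let $\pi$ and $\sigma$ be as in Algorithm 1, and put $\bar\rho=(\mathbb E\rho_\sigma^2)^{1/2}$. The quantities in Lemma 3, and $\rho_\sigma$ itself, are bounded by constants. Hence the exceptional event of that lemma contributes only $O(1/n)=O(\delta^2)$ to each bound below.

By Claim 4, the loss comparison contributes at most $C(\delta\bar\rho+\delta^2)$. The tests contribute

$$\mathbb E\langle e_\theta,\mathbf P\Phi^\sigma\rangle=\mathbb E\langle\pi,\mathbf P\Phi^\sigma\rangle+\mathbb E\langle e_\theta-\pi,\mathbf P\Phi^0\rangle+\mathbb E\langle e_\theta-\pi,\mathbf P\Delta^\sigma\rangle.\tag{6}$$

By Claim 1, the first term is at most $-\bar\rho^2/8+C(\delta\bar\rho+\delta^2)$.

For the second term, $Z_t$ has law $P$ given $(\theta,P,Z_{<t})$. Also, $\mathbf E\Phi^0$ is a function of $Z_{\le s}$. Therefore

$$\mathbb E\langle e_\theta,\mathbf P\Phi^0\rangle=\mathbb E\langle e_\theta,\mathbf E\Phi^0\rangle=\mathbb E\langle\pi,\mathbf E\Phi^0\rangle.$$

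The second term thus equals $\mathbb E\langle\pi,(\mathbf E-\mathbf P)\Phi^0\rangle$. By Claim 2, it is at most $C\Lambda(\delta\bar\rho+\delta^2)$.

For the third term, condition on $Z_{\le s}$. Let $\mu$ be the conditional law of $(\theta,Z_{s+1})$, and let $\mu'$ be the product of its marginals. Put

$$g(\theta,x,y)=\frac1h\sum_{t\le h}\langle e_\theta,\Delta^\sigma(Q_t(x),x,y)\rangle.$$

The third term equals $\mathbb E[\mu g-\mu'g]$. By Cauchy–Schwarz and the inequality $\sum(\sqrt\mu-\sqrt{\mu'})^2\le\mathrm{KL}(\mu\|\mu')$,

$$|\mu g-\mu'g|\le\sqrt{2\,\mathrm{KL}(\mu\|\mu')\,(\mu g^2+\mu'g^2)}.$$

By Jensen's inequality, both $\mathbb E\,\mu g^2$ and $\mathbb E\,\mu'g^2$ are at most $\mathbb E\max_a\mathbf P(\Delta_a^\sigma)^2$. By Claim 3, this is at most $C(\bar\rho+\delta^2)$. The chain rule for mutual information and the choice of $s$ give

$$\mathbb E\,\mathrm{KL}(\mu\|\mu')=I(\theta;Z_{s+1}\mid Z_{\le s})\le\frac{\log(2N+1)}{n-h+1}\le C\delta^3.$$

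So the third term is at most $C\delta^{3/2}(\bar\rho+\delta^2)^{1/2}\le C(\delta\bar\rho+\delta^2)$.

In total, the payoff is at most $-\bar\rho^2/8+C\Lambda(\delta\bar\rho+\delta^2)$. Maximizing over $\bar\rho$ proves the lemma. ∎

**Conclusion.** Restrict $P$ to a finite $n^{-2}$-net in total variation. The adversary then has finitely many pure strategies, and the payoff vectors of finite mixtures of algorithms form a convex set. By Lemma 4 and the separating hyperplane theorem, some finite mixture has payoff at most $C\Lambda^2\delta^2+1/n$ against every pure strategy.

Payoffs are $2(n+1)$-Lipschitz in $P$. Hence this mixture has payoff at most $C\Lambda^2\delta^2$ for all $(P,\theta)$. By (5), its calibration error is at most $Cd\Lambda^2\delta^2$. Its excess loss is at most $C\Lambda^2\delta+1/n$. Since $d\le C\Lambda$ and $\delta\le C(K/n)^{1/3}\Lambda^{2/3}$, the theorem follows. ∎

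### A.2 Proof of Corollary 1

Divide $[0,1]$ into $M=\lceil4Bn^2\rceil$ equal intervals, and let $\hat Y$ be the midpoint of the interval containing $Y$. Apply Theorem 1 to the label $\hat Y$, rounding the base predictor in the same way. The resulting forecast is supported on the midpoints.

Fix a score and an atom $y'$ of the forecast. At most two labels have the same score as $y'$. Unless $Y$ is within $1/M$ of one of them, $Y$ and $\hat Y$ compare with $y'$ in the same strict way. The forecast is independent of $Y$ given $X$. Summing over its atoms shows that the ranks of $Y$ and $\hat Y$ differ in expectation by at most $4B/M\le n^{-2}$.

The two ranks therefore differ by more than $1/n$ with probability at most $1/n$. This increases the calibration error by at most $2/n$. Rounding changes each CRPS by $O(1/M)$. ∎

### A.3 Proof of Theorem 2

We treat both parts together, using an orthonormal basis $\chi_1,\dots,\chi_m$ for the uniform distribution on $m$ feature vectors.

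- For (a), take one point from each of the $m=\lceil n^{1/3}\rceil$ cells, and let $\chi_k=\sqrt m\,\mathbf 1\{x=k\}$.
- For (b), let $m$ be the largest power of two with $m\le K-1$. Let the $\chi_k$ be the rows of a Hadamard matrix, with $\chi_1\equiv1$. Use the score $|2y-1|$ and the $m$ scores $\chi_k(x)\,y$, repeating scores to reach $K$.

Let $U_0$ and $U_1$ be as in Section 3.1, and write $\|\chi\|_\infty$ for the common sup norm of the $\chi_k$. In part (b), the rank under $\chi_k(x)y$ is almost surely $\frac12+\chi_k(X)(U_0-\frac12)$. So in both parts, (1) gives

$$\big|\mathbb E\,\chi_k(X)(U_0-\tfrac12)\big|\le\epsilon\|\chi\|_\infty.\tag{7}$$

Under $P_0$, let $X$ and $Y$ be independent and uniform. Let $\psi(y)=\mathrm{sign}(y-\frac12)$ and $\eta=1/(5\sqrt n)$. Let $P_k$ have density $1+\eta\chi_k(x)\psi(y)$ with respect to $P_0$. Let $L_k$ be the likelihood ratio of the calibration sample. Then

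$$\mathbb E_0L_k^2=(1+\eta^2)^n\le e^{1/25},\qquad\mathbb E_0|L_k-1|\le0.21.$$

For the forecast $H=H[X]$, put

$$V=\int_0^1H(y)\,dy-\tfrac12,\qquad W=\int_0^1H(y)\psi(y)\,dy\in[0,\tfrac12].$$

We have $V=\frac12\int_0^1(H(y)+H(1-y)-1)\,dy$. By (1) and (2), $\mathbb E_0V^2\le3\epsilon/4$. Also $\mathbb E_0W=\frac12\mathbb E_0U_1\ge\frac14-\frac\epsilon2$. We may assume $\epsilon\le1/8$.

Under $P_k$, inequality (7) reads

$$\big|\mathbb E_0[L_k\chi_k(X)V]+\eta\,\mathbb E_0[L_k\chi_k(X)^2W]\big|\le\epsilon\|\chi\|_\infty.$$

We average this over $k$. Conditionally on the calibration sample, Bessel's inequality applies to the coefficients $\mathbb E_0[\chi_k(X)V\mid Z_{\le n}]$. With Cauchy–Schwarz, it bounds the average of the first terms in absolute value by

$$e^{1/50}\sqrt{3\epsilon/(4m)}\le\sqrt{\epsilon/m}.$$

For the second terms, note that $m^{-1}\sum_k\chi_k^2\equiv1$, that $L_k$ is independent of $X$, and that $|W-\frac14|\le\frac14$. Their average is therefore at least $\eta(\mathbb E_0W-0.21/4)\ge\eta/8$. We conclude that

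$$\frac1{40\sqrt n}\le\epsilon\|\chi\|_\infty+\sqrt{\epsilon/m}.$$

Taking $\|\chi\|_\infty=\sqrt m$ gives (a), and taking $\|\chi\|_\infty=1$ gives (b). ∎

### A.4 Proof of Theorem 3

Put $m=\max\{4,\lceil n^{1/4}\rceil\}$ and $w=1/(8m)$. We construct the scores on the feature space $\{1,\dots,m\}$. Taking a disjoint union over $m$ then gives one family for all $n$. Let $P_0$ make $X$ and $Y$ independent and uniform.

**Profiles.** Consider a continuously growing interval $[l(c),r(c)]\subseteq[0,1]$ of length $c$, for $c\in[0,1]$. We require that each endpoint move strictly outwards until it reaches the boundary. The associated *profile* is

$$F(y)=\min\{c:y\in[l(c),r(c)]\}.$$

A profile is a unimodal score, and $F(Y)$ is uniform when $Y$ is uniform. The identity $F(y)=y$ is a profile. To *complete* a partly specified interval, move its endpoints at constant speeds so that it becomes $[0,1]$ at $c=1$. Completing a single point $z\in(0,1)$ gives the *tent* at $z$, which is piecewise linear with one convex kink.

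For a forecast $H$, write

$$e(y)=H(y)-y,\qquad R_F(c)=H\{F\le c\}.$$

For almost every label $y$, its rank under $F$ is $R_F(F(y))$. We have $|R_F(c)-c|\le2\|e\|_\infty$. For almost every $c$ with $l(c)>0$,

$$R_F(c)-c=e(r(c))-e(l(c)).\tag{8}$$

The next lemma plays the role of identity (2). For a convex Lipschitz function $b$, define

$$\Gamma_b(R)=\int_0^1\big[b(R(c))-b(c)-b'(c)(R(c)-c)\big]\,dc\ \ge0.$$

**Lemma 5.** *Suppose that each score $F_j(x,\cdot)$ is a profile. Let $b_j$ be convex Lipschitz functions, not depending on $x$, with $\sum_jb_j(F_j(x,y))=0$ for all $(x,y)$. Then marginal $\epsilon$-calibration under $P_0$ implies*

$$\sum_j\mathbb E_0\,\Gamma_{b_j}(R_{F_j})\le\epsilon\sum_j\int_0^1|b_j'|.$$

*Proof.* By Fubini's theorem, $\int_0^1b'(c)(R_F(c)-c)\,dc=\int_0^1b-\int b(F)\,dH$. Hence

$$\int_0^1b(R_F(c))\,dc-\int_0^1b=\Gamma_b(R_F)+\int_0^1b-\int b(F)\,dH.$$

Sum this over $j$. The last two terms vanish, because they integrate $\sum_jb_j(F_j)=0$ against the uniform law and against $H$. Take expectations and apply (1). ∎

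**A family of profiles.** Let $J=[j_0,j_1]$ and $I=[i_0,i_1]$ satisfy $j_1\le i_0$, and let $\alpha:J\to I$ be a decreasing homeomorphism. Grow an interval symmetrically until it fills $[j_1,i_0]$. Then follow $r=\alpha(l)$ until it fills $[j_0,i_1]$, and complete it.

The resulting profile $F_\alpha$ equals $\alpha(y)-y$ on $J$ and $y-\alpha^{-1}(y)$ on $I$. Elsewhere it does not depend on $\alpha$. Let $\alpha_0$ be the affine choice, and write $\alpha=\alpha_0+f$. Then

$$F_\alpha-F_{\alpha_0}=f\,\mathbf 1_J+s\,\mathbf 1_I,\qquad s=\alpha_0^{-1}-\alpha^{-1},\qquad s''(\alpha(y))=-\frac{f''(y)}{|\alpha'(y)|^3},\tag{9}$$

where the last formula holds wherever $f$ is twice differentiable.

**Step 1: seven scores with a strongly convex combination.** Take $I=[\frac12,1]$, and take $J$ to be $[0,\frac14]$ or $[\frac14,\frac12]$. Let $f(y)=-(y-j_0)(j_1-y)$. Then $|\alpha'|\ge\frac74$. By (9), $F_\alpha''=2$ inside $J$ and $F_\alpha''\ge-\frac12$ inside $I$. Elsewhere $F_\alpha$ is piecewise linear.

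Add these two profiles and their mirror images under $y\mapsto1-y$. Almost every point lies in one copy of $J$ and two copies of $I$. The sum thus has second derivative at least $1$ away from its kinks. The kinks at $\frac38$ and $\frac58$ are convex, and all others lie at $\frac14,\frac12,\frac34$.

Add large multiples of the tents at these three points. We obtain a fixed linear combination $G$ of seven profiles which is Lipschitz and satisfies $G''\ge1$ in the sense of distributions. One of the seven is $F_\circ(y)=|2y-1|$.

**Step 2: one score that encodes the groups.** For $g=1,\dots,m$, put

$$p_g=\tfrac14+2w(g-1),\qquad l_g=\tfrac{1-p_g}2,\qquad r_g=\tfrac{1+p_g}2.$$

Fix a smooth function $\chi$ on $\mathbb R$ that is positive on $(0,2)$, vanishes elsewhere, and satisfies $|\chi'|\le\frac14$. Put $\chi_w(c)=w\chi(c/w)$. For $x=g$, let $F_+$ be the profile of the intervals

$$\Big[\tfrac{1-c}2+\chi_w(c-p_g),\ \tfrac{1+c}2+\chi_w(c-p_g)\Big].$$

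These agree with the intervals of $F_\circ$ except at levels $c\in[p_g,p_g+2w]$.

**Step 3: eight scores that monitor this window.** Fix $x=g$ and $z\in\{l_g,r_g\}$. Let $N_z$ be the profile obtained by following $[z-\frac c2,z+\frac c2]$ for $c\le4w$, and then completing. Define $N_z^*$ in the same way from the intervals

$$\big[z-\tfrac c2,\ z+\tfrac c2+\chi_w(c)\big]\ \text{ if }z=r_g,\qquad\big[z-\tfrac c2+\chi_w(c),\ z+\tfrac c2\big]\ \text{ if }z=l_g,$$

reparametrized by their length. Put

$$b_w(u)=\big(1-\tfrac u{4w}\big)_+^2,\qquad f_z=b_w(N_z)+b_w(N_z^*).$$

Then $f_z(y)=\tilde f((y-z)/w)$, where $\tilde f$ is one of two fixed functions, according to whether $z=l_g$ or $z=r_g$. The function $\tilde f$ is supported on $[-2,2]$ and has a concave kink at $0$. On each side of $0$ its derivative is Lipschitz, and $\tilde f=\tilde f'=0$ at $\pm2$.

Apply (9) with $J=[z-2w,z+2w]$, $I=[\frac78,1]$ and $f=\vartheta f_z$. Since $|\alpha_0'|=1/(32w)$, a small absolute constant $\vartheta>0$ ensures $|\alpha'|\ge1/(64w)$. We obtain two profiles $E_z$ and $E_z^*$ with

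$$E_z^*-E_z=\vartheta f_z+s_z,$$

where $s_z$ is extended by zero outside $I$. By translation invariance, $s_{l_g}$ and $s_{r_g}$ do not depend on $g$.

Each $s_z$ has Lipschitz constant $O(w)$ and is continuously differentiable at $\frac78$. Its only kink is convex, because it comes from the concave kink of $\alpha$. By (9), $s_z''\ge-Cw$ in the sense of distributions.

Our scores are the identity, the seven profiles of Step 1, the profile $F_+$, and the eight profiles $N_z,N_z^*,E_z,E_z^*$. There are 17 in all.

**Step 4: consequences of calibration under $P_0$.** For a large absolute constant $C_1$, the function

$$b_0=C_1G+\vartheta^{-1}(s_{l_g}+s_{r_g})$$

satisfies $b_0''\ge1$ and does not depend on $g$. For every $g$ and $y$,

$$b_0(y)-C_1G(y)+\sum_{z\in\{l_g,r_g\}}\Big[b_w(N_z(y))+b_w(N_z^*(y))-\vartheta^{-1}\big(E_z^*(y)-E_z(y)\big)\Big]=0.$$

Here $b_0$ is applied to the identity score, $b_w$ is applied to four scores, and all other terms are linear in the scores. The total variations of these functions are bounded by absolute constants. Lemma 5 therefore bounds the expectation of each $\Gamma$ by $C\epsilon$.

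First, $\Gamma_{b_0}(H)\ge\frac12\int e^2$. Since $H$ is nondecreasing with values in $[0,1]$, we also have $\|e\|_\infty^3\le3\int e^2$. Hence

$$\mathbb E_0\|e\|_\infty^3\le C\epsilon.\tag{10}$$

Second, $b_w''=1/(8w^2)$ on $[0,4w]$. So for each of the four profiles $F\in\{N_z,N_z^*\}$,

$$\mathbb E_0\int_0^{2w}\min\{|R_F(c)-c|,2w\}^2\,dc\le Cw^2\epsilon.\tag{11}$$

Write $R_+$ and $R_\circ$ for $R_{F_+}$ and $R_{F_\circ}$, and put $d_F(c)=R_F(c)-c$. By (8), for $X=g$ and almost every $c\in[0,2w]$,

$$(R_+-R_\circ)(p_g+c)=d_{N^*_{r_g}}\big(c+\chi_w(c)\big)-d_{N_{r_g}}(c)+d_{N^*_{l_g}}\big(c-\chi_w(c)\big)-d_{N_{l_g}}(c).$$

The maps $c\mapsto c\pm\chi_w(c)$ preserve $[0,2w]$ and have derivative in $[\frac34,\frac54]$. Define

$$D=\int_0^{2w}\min\{|R_+-R_\circ|(p_X+c),\,2w\}\,dc.$$

By (11) and Cauchy–Schwarz,

$$\mathbb E_0D^2\le Cw^3\epsilon.\tag{12}$$

**Step 5: nearby distributions.** Let $\psi_g$ equal $1$ on $[r_g,r_g+w]$, $-1$ on $[l_g-w,l_g]$, and $0$ elsewhere. Let $P_g$ have density $1+w\mathbf 1\{x=g\}\psi_g(y)$ with respect to $P_0$. Let $L_g$ be the likelihood ratio of the calibration sample.

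The variable $\mathbf 1\{X=g\}\psi_g(Y)$ has mean zero and second moment $16w^2$ under $P_0$. Since $(8w)^4\le1/n$,

$$\mathbb E_0L_g^8\le\big(1+2^8\cdot16w^4\big)^n\le(1+1/n)^n\le3.\tag{13}$$

Let $\beta_g(u)$ be $u-p_g$ clipped to $[0,2w]$, and let $B_g$ be the expectation of $\beta_g(U_{F_+})-\beta_g(U_{F_\circ})$ under $P_g$. By (1), $|B_g|\le4w\epsilon$. Hence $|\sum_gB_g|\le\epsilon/2$.

On the other hand, changing measure gives

$$\sum_gB_g=\mathbb E_0\sum_gL_gV_g+w\,\mathbb E_0[L_XW],\tag{14}$$

where

$$V_g=\int_0^1\big[\beta_g(R_+(c))-\beta_g(R_\circ(c))\big]dc,$$

$$W=\int_0^1\psi_X(y)\big[\beta_X(R_+(F_+(y)))-\beta_X(R_\circ(F_\circ(y)))\big]dy.$$

We may assume $\epsilon\le w^3$, since otherwise we are done.

*The first term of (14) is small.* The functions $R_+$ and $R_\circ$ agree outside $[p_X,p_X+2w]$. Both are within $2\|e\|_\infty$ of the identity, and $\beta_g$ is constant on each side of $[p_g,p_g+2w]$. Therefore

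$$|V_g|\le D\,\mathbf 1\{\|e\|_\infty\ge(|g-X|-1)w\}.$$

Write $g=X+k$. By (10), the indicator has probability at most $C(1+|k|)^{-3}$. Apply Hölder's inequality with exponents $8$, $2$ and $8/3$. The test feature $X$ is independent of the calibration sample, so (12) and (13) give

$$\Big|\mathbb E_0\sum_gL_gV_g\Big|\le C\sqrt{w^3\epsilon}\sum_{k\in\mathbb Z}(1+|k|)^{-9/8}\le C\sqrt{w^3\epsilon}.$$

*The second term of (14) is large.* The contribution of $F_\circ$ to $W$ vanishes by symmetry. At level $p_X+c$, the right and left endpoints of $F_+$ move outwards at speeds $\frac12+\chi_w'(c)$ and $\frac12-\chi_w'(c)$. Changing variables and integrating by parts,

$$W=2\int_0^{2w}\chi_w'(c)\,\beta_X(R_+(p_X+c))\,dc=-2\int_0^{2w}\chi_w(c)\,d\big[\beta_X(R_+(p_X+c))\big]\le0.$$

Suppose $\|e\|_\infty\le w/8$. Then the integrator increases by at least $w/2$ over $[w/2,3w/2]$. In that case $W\le-\chi_*w^2$, where $\chi_*=\min_{[1/2,3/2]}\chi>0$. By (10), (13) and Cauchy–Schwarz,

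$$\mathbb E_0\big[L_X\mathbf 1\{\|e\|_\infty\le w/8\}\big]\ge1-C\sqrt{\epsilon/w^3}.$$

Substituting both estimates into (14) yields

$$\chi_*w^3\Big(1-C\sqrt{\epsilon/w^3}\Big)\le\frac\epsilon2+C\sqrt{w^3\epsilon}.$$

This forces $\epsilon$ to be at least an absolute constant times $w^3$. Since $w\ge n^{-1/4}/32$, the theorem follows. ∎
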